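# Learning to learn from isotropic tasks: lower bounds from locally decodable codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many tasks are needed to learn a transferable dictionary of $K$ atoms when every task has isotropic inputs in $\mathbb R^d$ and provides unlimited data. For the square loss this number does not grow with $d$, whereas the bound of Maurer, Pontil and Romera-Paredes for Lipschitz losses requires it to be linear in $d$. We show that the linear dependence is essentially unavoidable: every method needs $Kd^{1-o(1)}/\epsilon^2$ tasks to reach a small excess risk $\epsilon$. The hard environments are built from locally decodable codes. We also show that $O\big(Kd(\ln\ln d)^2/(\epsilon^2\ln d)\big)$ tasks suffice. A superlogarithmic saving would imply a superlogarithmic query lower bound for linear locally decodable codes of constant rate.

## 1. Introduction

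A representation learned from past tasks is useful if it also serves future ones. Maurer, Pontil and Romera-Paredes (2013), henceforth MPR, bound the excess risk of a sparse coding dictionary with $K$ atoms, learned from $T$ tasks with $m$ examples each. Their bound has two main terms. The cost of solving a new task depends on the largest eigenvalue of the input covariance. The cost of learning the dictionary depends on its trace, and does not decrease with $m$. For isotropic inputs the trace is $d$ times the largest eigenvalue, so the bound is informative only when the number of tasks exceeds the dimension.

There are reasons to suspect the trace of being an artifact. The explanation offered for the absence of $m$ uses tasks concentrated on a single point (Maurer et al., 2016), for which trace and largest eigenvalue coincide. In well-specified linear models the dimension is paid for by the total sample size $mT$ (Du et al., 2021; Tripuraneni et al., 2021). Finally, MPR (Section 3.3) discuss the square loss on the sphere, where the limit $m\to\infty$ is ordinary sparse coding and has a dimension-free bound (Maurer and Pontil, 2010). Their derivation of this bound from the transfer theorem omits the factor $1/d$ in $\mathbb E\langle w,x\rangle^2=\|w\|^2/d$. With the factor restored, the transfer theorem is loose by a power of $d$ in this example.

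We prove that for Lipschitz losses no power of $d$ can be saved, even if all tasks have covariance exactly $I/d$ and the training tasks are known completely. We also prove that an almost logarithmic factor can be saved.

Earlier upper bounds include those of Baxter (2000) and Maurer et al. (2016), and the rate $\sqrt{Kd/T}\ln T$ of Alquier et al. (2017). The lower bounds of Tripuraneni et al. (2021) for feature learning vanish as $m\to\infty$. The theory of Aliakbarpour et al. (2024) is distribution-free and does not exploit isotropy. We know of no earlier lower bound growing with $d$ for fully observed isotropic tasks.

The closest idea comes from coding theory. Briët, Dvir and Gopi (2017) related locally decodable codes to the failure of uniform convergence for smooth functions on the hypercube; see also Briët, Naor and Regev (2012). Here the functions must be risks of linear predictors, each task may choose its own combination of atoms, and the lower bound must hold for all learning rules.

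Section 2 fixes the setting, Section 3 states and discusses the results, and Section 4 lists what remains open. The proofs are in the appendix.

## 2. Method

The method of MPR returns a dictionary $D(\mathbf Z)$ solving
$$\min_{D\in\mathcal D_K}\frac1T\sum_{t=1}^T\min_{\gamma\in\mathcal C_\alpha}\frac1m\sum_{i=1}^m\ell(\langle D\gamma,x_{ti}\rangle,y_{ti}).\tag{1}$$
The notation is as follows.

- $\mathcal D_K$ consists of the $d\times K$ matrices whose columns, the atoms, have Euclidean norm at most one. The set $\mathcal C_\alpha$ is the $\ell_1$-ball of radius $\alpha$.
- The loss $\ell$ takes values in $[0,1]$ and is $L$-Lipschitz in the prediction.
- A task $\tau$ is a distribution of pairs $(x,y)$, and an environment $\mathcal E$ is a distribution of tasks. The data $\mathbf Z$ consist of $m$ independent examples from each of $T$ independent tasks.
- An environment is *isotropic* if every task satisfies $\|x\|=1$ and $\mathbb E\,xx^\top=I/d$.

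Define
$$f_\tau(D)=\min_{\gamma\in\mathcal C_\alpha}\mathbb E_{(x,y)\sim\tau}\,\ell(\langle D\gamma,x\rangle,y),\qquad R(D)=\mathbb E_{\tau\sim\mathcal E}f_\tau(D),\qquad R_{\rm opt}=\min_{D\in\mathcal D_K}R(D).$$
The transfer risk $R_{\mathcal E}(A_D)$ is the expected risk on a new task when $\gamma$ is fitted to $m$ examples by empirical risk minimization. It is at least $R(D)$, so we state lower bounds for $R(D)$.

A *rule* is any randomized procedure that produces a dictionary $\hat D$. It may use both $\mathbf Z$ and the exact distributions of the $T$ training tasks.

Let $S_1$ and $S_\infty$ be the expected trace and the expected largest eigenvalue of the empirical covariance of a task. Theorem 2 of MPR bounds the expected excess transfer risk of (1) by a constant times
$$L\alpha K\sqrt{\frac{S_1}{T}}+L\alpha\sqrt{\frac{S_\infty\ln(2K)}m}+\frac1{\sqrt T}.\tag{2}$$
In isotropic environments $S_1=1$, and $S_\infty\to1/d$ as $m\to\infty$. Their multitask analysis, which concerns the training tasks only, then gives the smaller rate
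$$\varepsilon_{\rm MTL}=L\alpha\sqrt{\frac K{mT}}+L\alpha\sqrt{\frac{S_\infty\ln(2K)}m}.$$

The risk of an isotropic task is $L/\sqrt d$-Lipschitz in the predictor. Every dictionary therefore has excess transfer risk at most $2L\alpha/\sqrt d$. The natural normalization, used in the abstract, is $L\alpha=\sqrt d$.

Throughout, $d$ exceeds an absolute constant and $C$ denotes absolute constants. For a sufficiently large absolute constant $C_0$ we put
$$\omega=\exp\big(C_0\sqrt{\ln d\,\ln\ln d}\big)=d^{o(1)}.$$

## 3. Learning bounds

### 3.1 Lower bounds

The first result concerns regression with a clipped absolute loss.

**Theorem 1.** *Let $\ln K\le\sqrt d$ and $L\alpha\le\sqrt d$. There is $h\in(0,1/L]$ such that the following holds for $\ell(u,y)=L\min\{|u-y|,h\}$. For all $m,T$ and every rule with values in $\mathcal D_K$, some isotropic environment satisfies*
$$\mathbb E R(\hat D)-R_{\rm opt}\ \ge\ \frac{L\alpha}{\omega}\min\Big\{\frac1{\sqrt d},\sqrt{\frac KT}\Big\}.$$

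Two consequences follow.

1. With $L\alpha=\sqrt d$, an excess risk $\epsilon<1/\omega$ requires $T\ge Kd/(\omega\epsilon)^2$, however large $m$ is.
2. In the first term of (2), $S_1$ cannot be replaced by $S_\infty$, or by $S_1^{1-\theta}S_\infty^\theta$ for any $\theta\in(0,1]$. This remains true if we allow another algorithm and an arbitrary dependence on $K$. Indeed, fix $K$, take $L\alpha=\sqrt d$ and $T=Kd$, and let $m\to\infty$. The modified bound would be $O(d^{-\theta/2})$, which is less than $1/\omega$.

One might hope to escape the lower bound by using more atoms than the benchmark. The next result shows that this helps very little. We state it for binary labels and the ramp loss
$$\ell(u,y)=\tfrac12\big(1-y\psi(u)\big),\qquad\psi(u)=\max\{-1,\min\{1,u\}\}.$$

**Theorem 2.** *Let $\alpha^2\ge\omega d$, $K'\ge K$ and $\rho=\alpha^2\ln(2K')/d$. Suppose that $\omega\rho\le d$ and $T\le Kd/(\omega\rho)$. For the ramp loss, every $m$ and every rule with values in $\mathcal D_{K'}$, some isotropic environment satisfies*
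$$\mathbb ER(\hat D)-R_{\rm opt}\ge1/\omega,$$
*where $R_{\rm opt}$ still refers to $K$ atoms.*

To interpret this, take $\alpha^2=\omega d$.

1. Even a dictionary with $\exp(d^{o(1)})$ atoms needs $Kd^{1-o(1)}$ tasks.
2. The obstacle is the freezing of the dictionary. A learner may instead solve (1) again with the new task included. By exchangeability its excess risk is $O(\varepsilon_{\rm MTL})$; see Aliakbarpour et al. (2024) for this reduction. Take $K\le d$, $m=d$ and $T=\lceil K\sqrt d\rceil$. The Frobenius norm gives $S_\infty\le\sqrt{2/d}$, so retraining has excess risk at most $d^{-1/4+o(1)}$. A frozen dictionary of polynomial size has worst-case excess risk $d^{-o(1)}$.

Theorems 1 and 2 are proved in Sections B.1 and B.2.

### 3.2 Upper bound

MPR conjectured that $K/\sqrt T$ in (2) can be replaced by $\sqrt{K/T}$. For isotropic tasks their method does strictly better than this.

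**Theorem 3.** *Let $\ln K\le\sqrt d$. For every loss as in Section 2 and every isotropic environment,*
$$\mathbb E R_{\mathcal E}(A_{D(\mathbf Z)})-R_{\rm opt}\le CL\alpha\,\frac{\ln\ln d}{\sqrt{\ln d}}\sqrt{\frac KT}+C\varepsilon_{\rm MTL}.$$

Theorems 1 and 3, with the trivial bound, determine the minimax excess risk in the limit $m\to\infty$. In the range of Theorem 1 and for the worst loss, it is
$$d^{-o(1)}\,L\alpha\min\big\{1/\sqrt d,\ \sqrt{K/T}\big\}.$$

The proof, in Section B.3, shows that the risks of a dictionary can be estimated from a very noisy copy of it. This is a Gaussian analogue of the subsampling argument of Katz and Trevisan (2000).

### 3.3 Connection to locally decodable codes

Let $n=\lfloor d/2\rfloor$. An *$(N,q,\delta)$-code in dimension $d$* is a map $c:\{\pm1\}^N\to\{\pm1\}^n$ together with families $\mathcal M_1,\dots,\mathcal M_N$. Each $\mathcal M_j$ consists of at least $\delta d/q$ pairwise disjoint $q$-subsets of $[n]$, and
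$$\prod_{i\in J}c(a)_i=a_j\qquad\text{for all }a\in\{\pm1\}^N,\ J\in\mathcal M_j.$$

In our construction an atom stores a codeword and a task tests one message bit. The many disjoint recovery sets spread the inputs of the task over the whole space. Yet all its examples together reveal only that one bit.

**Theorem 4.** *Suppose that an $(N,q,\delta)$-code in dimension $d$ exists, that $\ln K\le\sqrt d$, and that $L\alpha\le\sqrt d$. There is a loss as in Section 2 such that, for all $m,T$ and every rule with values in $\mathcal D_K$, some isotropic environment satisfies*
$$\mathbb ER(\hat D)-R_{\rm opt}\ge\frac{\delta}{1212}\,\frac{L\alpha}{\sqrt{qd}}\min\Big\{1,\sqrt{\frac{KN}T}\Big\}.$$
*With the right side divided by $q$, the same holds for the clipped absolute loss with $h=\alpha/\sqrt{qd}$.*

This indicates why Theorem 3 is hard to improve. Consider a binary linear $q$-query locally decodable code with constant rate, decoding radius and advantage. Each message bit has disjoint recovery sets of size at most $q$, in number proportional to the length divided by $q$ (Katz and Trevisan, 2000). Padding with constant coordinates gives a code as above with $N=\Omega(d)$ and $\delta=\Omega(1)$. For large $T$, Theorem 4 then gives the lower bound $\Omega\big(L\alpha\sqrt{K/(qT)}\big)$.

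Consequently, replacing $\ln\ln d/\sqrt{\ln d}$ in Theorem 3 by $o(1/\sqrt{\ln d})$ would rule out such codes with $O(\ln d)$ queries. To our knowledge this is open. The constant-rate codes of Kopparty et al. (2017) use $\exp(O(\sqrt{\ln d\ln\ln d}))$ queries.

## 4. Summary

Isotropy and unlimited data per task save an almost logarithmic factor in the number of tasks needed to learn a dictionary, but no power of the dimension. In this sense the trace in the transfer bound of MPR is necessary.

A subpolynomial gap remains between our bounds. The lower bounds apply at excess risk $d^{-o(1)}$ and below, and the case of constant excess risk is open. They also use agnostic environments and nonconvex losses, and so make no claim about convex losses such as the hinge loss.

# Appendix

## A. Notation and tools

We write $u_+=\max\{u,0\}$. We use the inequalities of Hoeffding, Pinsker and Fano, Gaussian concentration, symmetrization and Dudley's entropy bound in their standard forms.

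### A.1 A code

We use the classical Euclidean geometry code; see Guo, Kopparty and Sudan (2013).

**Lemma 5.** *There is an $(N,q,1/12)$-code in dimension $d$ with $q$ odd and $\max\{q,d/N\}\le\exp(C\sqrt{\ln d\ln\ln d})$.*

*Proof.* Let $v=\lceil\sqrt{\ln d/\ln\ln d}\rceil$ and let $Q$ be the largest power of two with $Q^v\le n$. Let $V$ be the space of functions $\mathbb F_Q^v\to\mathbb F_2$ that sum to zero on every affine line, and let $N=\dim V$.

The defining equations have coefficients in $\mathbb F_2$, so their solution space over $\mathbb F_Q$ also has dimension $N$. That space contains all polynomials of total degree at most $Q-2$, because $\sum_{t\in\mathbb F_Q}t^e=0$ for $0\le e\le Q-2$. Hence
$$N\ge\binom{Q-2+v}{v}\ge\frac{Q^v}{2\,v!}\ge\frac n{2^{v+1}v!}.$$

Choose points $z_1,\dots,z_N$ such that evaluation at them is a bijection $V\to\mathbb F_2^N$. Encode a message by the table of the corresponding function, written with signs. Repeat the table $\lfloor n/Q^v\rfloor$ times and pad with ones.

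Let $\mathcal M_j$ consist of the lines through $z_j$, with $z_j$ removed, in all copies. These sets are disjoint, have size $q=Q-1\le d^{1/v}$, and recover $a_j$. They cover $\lfloor n/Q^v\rfloor(Q^v-1)\ge n/4\ge d/12$ coordinates. The choice of $v$ gives the stated estimates. ∎

### A.2 Isotropic inputs from a code

A *$j$-query* is the random unit vector
$$x=q^{-1/2}\sum_{i\in J}\xi_ie_i,$$
where $J$ is uniform in $\mathcal M_j$ and the $\xi_i$ are independent uniform signs. Its *parity* is $\chi=\prod_{i\in J}\xi_i$. Its covariance $\Sigma$ is diagonal, with trace one and entries at most $1/(\delta d)$. In particular,
$$\mathbb E|\langle w,x\rangle|\le\|w\|/\sqrt{\delta d}.\tag{3}$$

A *$j$-probe* is a $j$-query with probability $\delta$. Otherwise it is a *filler*, equal to $e_i$ with conditional probability $(1/d-\delta\Sigma_{ii})/(1-\delta)$. A probe has covariance exactly $I/d$.

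### A.3 Approximation

**Lemma 6 (Maurey).** *For every integer $s\ge1$ there is $\Gamma_s\subset\mathcal C_1$ with $|\Gamma_s|\le(2K)^s$ such that, for all $D\in\mathcal D_K$ and $\gamma\in\mathcal C_1$, some $\gamma'\in\Gamma_s$ has $\|D\gamma-D\gamma'\|\le s^{-1/2}$.*

*Proof.* Let $\Gamma_s$ consist of the averages of $s$ signed basis vectors. Write $\gamma$ as the mean of a random signed basis vector and let $\gamma'$ be the average of $s$ independent copies. Then $\mathbb E\|D\gamma-D\gamma'\|^2\le1/s$. ∎

The next lemma uses the deconvolution kernel of Stefanski and Carroll (1990).

**Lemma 7.** *Let $g:\mathbb R\to\mathbb R$ be bounded and 1-Lipschitz, and let $\epsilon,\lambda>0$. There is a bounded $Ce^{\lambda^2}$-Lipschitz function $\tilde g$ such that, for a standard normal $\zeta$ and all $u$,*
$$|\mathbb E\tilde g(u+\lambda\epsilon\zeta)-g(u)|\le C\epsilon.$$

*Proof.* Fix a smooth, real, even function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$. Let $\theta_\lambda$ be the Schwartz function with Fourier transform $\varphi(t)e^{\lambda^2t^2/2}$. By Cauchy–Schwarz and Plancherel,
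$$\|\theta_\lambda\|_1\le C\Big(\int(1+z^2)\theta_\lambda(z)^2dz\Big)^{1/2}\le C(1+\lambda^2)e^{\lambda^2/2}\le Ce^{\lambda^2}.$$
So $\tilde g(u)=\int g(u-\epsilon z)\theta_\lambda(z)dz$ has the required Lipschitz constant. The convolution of $\theta_\lambda$ with $\mathcal N(0,\lambda^2)$ is $\theta_0$, which has integral one. The error is therefore at most $\epsilon\int|z\theta_0(z)|dz$. ∎

## B. Proofs

### B.1 Dictionaries with $K$ atoms

We prove Theorem 4. Theorem 1 then follows from Lemma 5, since
$$\min\{1,\sqrt{KN/T}\}\ge\sqrt{N/d}\,\min\{1,\sqrt{Kd/T}\}.$$

**Units and losses.** Measure predictions in units of $h=\alpha/\sqrt{qd}$ and losses in units of $Lh$. Then $L=1$ and $\alpha=\sqrt{qd}$. Predictors have the form $\alpha w$, where $w$ lies in the convex hull of the $2K$ signed atoms $\pm De_l$.

We treat both losses together. A label is a pair $(Y,t)$ of a finite set $Y\subset\mathbb R$ and a cap $t\le\sqrt q$. The loss of a prediction $u$ is $\min\{t,\operatorname{dist}(u,Y)\}$. We call $t$ minus the loss the *reward*. The *void* label $(\{\alpha+1\},1)$ always has reward zero. There are two cases.

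- For the clipped absolute loss put $(r,\kappa)=(1,1/q)$. All labels will have the form $(\{y\},1)$.
- For the general loss put $(r,\kappa)=(\sqrt q,1)$. Finitely many labels occur, so they can be indexed by real numbers.

In the original units the loss is at most $L\alpha/\sqrt d\le1$.

**Anchors.** Choose $u_1,\dots,u_K\in\{\pm1\}^{d-n}$, indexed by the coordinates $i>n$, with $|\langle u_k,u_l\rangle|\le(d-n)/2$ for $k\ne l$. By Hoeffding's inequality a random choice fails with probability less than $K^2e^{-d/16}\le1$.

A *$k$-anchor* has input $e_i$, with $i$ uniform in $[d]$.

- If $i\le n$, its label is $(\{s\sqrt q\},r)$ with a uniform sign $s$.
- If $i>n$, its label is $(\{u_{ki}\sqrt q\},r)$ or void, with equal probabilities.

The reward of the label $(\{s\sqrt q\},r)$ is
$$\big(r-\sqrt q\,|\sqrt d\,w_i-s|\big)_+\le r\,(s\sqrt d\,w_i)_+.$$
So the expected reward of a $k$-anchor is at most $\frac r2p_k(w)$, where
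$$p_k(w)=\frac1{\sqrt d}\Big(\sum_{i\le n}|w_i|+\sum_{i>n}(u_{ki}w_i)_+\Big).$$
The function $p_k$ is convex and at most $\|w\|$. The expected reward equals $r/2$ at every $w=(z,u_k)/\sqrt d$ with $z\in\{\pm1\}^n$.

**Probes.** Let $b=\pm1$. To a $j$-query with parity $\chi$ associate the set
$$Y_b=\{q-1+b\chi-4t:\ t=0,\dots,q-1\}.$$
For the general loss the query receives the label $(Y_b,1)$. For the clipped absolute loss it receives $(\{y\},1)$, with $y$ uniform in $Y_b$. Fillers receive the void label.

The points of $Y_b$ are four apart. Hence the expected reward of this *$(j,b)$-probe* is $\delta\kappa G_{jb}(w)$, where
$$G_{jb}(w)=\mathbb E\big(1-\operatorname{dist}(\alpha\langle w,x\rangle,Y_b)\big)_+$$
and the expectation is over a $j$-query. These functions have three properties.

- $G_{j+}+G_{j-}\le1$, because $Y_+$ and $Y_-$ are at distance two.
- $G_{jb}$ is $\sqrt{q/\delta}$-Lipschitz, by (3).
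- If the first $n$ coordinates of $w$ are $c(a)/\sqrt d$, then $G_{j,a_j}(w)=1$. Indeed, the prediction is a sum of $q$ signs with product $a_j\chi$, and so lies in $Y_{a_j}$.

**Tasks.** Task $(k,j,b)$ produces a $k$-anchor with probability $100/101$, and a $(j,b)$-probe otherwise. It is isotropic. Put $\Lambda=50r/101$ and $\beta=\delta\kappa/101$. In both cases
$$\beta\le\beta\sqrt{q/\delta}\le\Lambda/50.\tag{4}$$
Let $\phi_{kjb}(D)$ be $\Lambda+\beta$ minus the largest expected reward attainable with $D$. It differs from $f_{(k,j,b)}(D)$ by a constant, and
$$\phi_{kjb}(D)\ge\min_w\big[\Lambda(1-p_k(w))+\beta(1-G_{jb}(w))\big]\ge0.\tag{5}$$

The next lemma shows that combining atoms cannot serve both values of $b$ for free. Let $\nu_k$ be the number of signed atoms $v$ of $D$ with $p_k(v)>24/25$.

**Lemma 8.** *For every $D\in\mathcal D_K$:*

*(i) $\sum_k\nu_k\le K$.*

*(ii) If $\nu_k=0$, then $\phi_{kjb}(D)\ge\beta$ for all $j,b$.*

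*(iii) If $\nu_k=1$, then $\phi_{kj+}(D)+\phi_{kj-}(D)\ge\beta$ for all $j$.*

*Proof.* (i) Let $(k,s)\ne(l,s')$, where $s,s'$ are signs. The vectors $su_k$ and $s'u_l$ differ on a set $U$ of at least $d/8$ coordinates. For $\|v\|\le1$, Cauchy–Schwarz gives
$$p_k(sv)+p_l(s'v)\le\frac1{\sqrt d}\Big(\sum_{i\in U}|v_i|+2\sum_{i\notin U}|v_i|\Big)\le\sqrt{4-\tfrac38}<\tfrac{48}{25}.$$
So each atom is counted at most once in $\sum_k\nu_k$.

(ii) By convexity $p_k(w)\le24/25$ for all admissible $w$. Apply (5) and (4).

(iii) Let $v$ be the signed atom counted by $\nu_k$. Write $w=(1-\theta)v+\theta w'$, with $w'$ in the convex hull of the other signed atoms. By convexity,
$$1-p_k(w)\ge\theta/25\ge\|w-v\|/50.$$
By (4) and the Lipschitz property of $G_{jb}$, the bracket in (5) is then at least $\beta(1-G_{jb}(v))$. Summing over $b$ proves the claim. ∎

*Proof of Theorem 4.* Let $\eta=\frac13\min\{1,\sqrt{KN/T}\}$. For $a\in\{\pm1\}^{K\times N}$, the environment $\mathcal E_a$ draws $(k,j)$ uniformly and takes $b=a_{kj}$ with probability $(1+\eta)/2$. Up to an additive constant,
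$$R(D)=\frac1{KN}\sum_{k,j}\Big[\frac{1-\eta}2\big(\phi_{kj+}(D)+\phi_{kj-}(D)\big)+\eta\,\phi_{k,j,a_{kj}}(D)\Big].$$
For the dictionary with atoms $(c(a_{k\cdot}),u_k)/\sqrt d$ we have $\phi_{k,j,a_{kj}}=0$ and $\phi_{k,j,-a_{kj}}\le\beta$. The expression is then at most $(1-\eta)\beta/2$.

For every $D$, Lemma 8 gives $\phi_{kj+}+\phi_{kj-}\ge\beta(2-\nu_k)$, and the average of this over $k$ is at least $\beta$. Therefore
$$R(D)-R_{\rm opt}\ge\frac\eta{KN}\sum_{k,j}\phi_{k,j,a_{kj}}(D).\tag{6}$$

Now draw $a$ uniformly. Given the list $\mathcal T$ of training triples $(k,j,b)$, the dictionary $\hat D$ is independent of $a$. Let
$$\pi_k=\frac1N\sum_j\min_b\Pr(a_{kj}=b\mid\mathcal T)\le\frac12.$$
Considering the cases $\nu_k=0$, $\nu_k=1$ and $\nu_k\ge2$ separately, Lemma 8 gives
$$\mathbb E\Big[\frac1N\sum_j\phi_{k,j,a_{kj}}(\hat D)\,\Big|\,\mathcal T,\hat D\Big]\ge\beta\Big(\pi_k+\frac{1-\nu_k}2\Big).$$
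By (6) and Lemma 8(i), the expected excess risk is at least $\eta\beta K^{-1}\sum_k\mathbb E\pi_k$.

We finish as in Assouad's lemma. If two matrices $a$ differ in one entry, the corresponding laws of $\mathcal T$ have relative entropy
$$\frac T{KN}\,\eta\ln\frac{1+\eta}{1-\eta}\le\frac{3T\eta^2}{KN}\le\frac13.$$
By Pinsker's inequality their total variation distance is at most $1/2$. So any guess of $a_{kj}$ errs with probability at least $1/4$, even when the other entries are known. Thus $\mathbb E\pi_k\ge1/4$, and some $\mathcal E_a$ has expected excess risk at least $\eta\beta/4$. Multiplying by the unit $L\alpha/\sqrt{qd}$ gives both claims. ∎

### B.2 Larger dictionaries

*Proof of Theorem 2.* We work in the original units and use the code of Lemma 5. For a $j$-query $x$ with parity $\chi$, put
$$g_j(w)=\mathbb E[\chi\,\psi(\langle w,x\rangle)].$$
Then $|g_j|\le1$, and $g_j$ is $(\delta d)^{-1/2}$-Lipschitz by (3).

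At $w=\sqrt q\,(c(a),0)$, which has norm at most $\alpha$, the prediction is an odd integer. Hence $g_j(w)=a_j\mu$, where $\mu$ is the top Fourier coefficient of majority:
$$\mu=\mathbb E\Big[\prod_{i=1}^q\xi_i\cdot\operatorname{sign}\sum_{i=1}^q\xi_i\Big]=(-1)^{(q-1)/2}\binom{q-1}{(q-1)/2}2^{1-q}.$$
To see the formula, average over $\xi_q$, which gives zero unless the other signs sum to zero. In particular $|\mu|\ge1/(2\sqrt q)$.

Set
$$s=\lceil64q\alpha^2/(\delta d)\rceil,\qquad B=\lceil128qs\ln(2K')\rceil\le Cq^2\rho.$$
For large $C_0$, the hypotheses and Lemma 5 imply
$$B\le N,\qquad\frac T{K\lfloor N/B\rfloor}\le\frac1{8\sqrt q}.\tag{7}$$

Fix $\lfloor N/B\rfloor$ disjoint blocks $I\subset[N]$ of size $B$, and draw $a\in\{\pm1\}^{K\times N}$ uniformly. The environment is uniform over tasks $(k,I)$. Such a task draws $j\in I$ uniformly and produces a $j$-probe. A query has label $a_{kj}\chi$, and a filler has a uniform random label. The task is isotropic, and the risk of a predictor $w$ is
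$$\frac12-\frac\delta2\Psi_{kI}(w),\qquad\Psi_{kI}(w)=\frac1B\sum_{j\in I}a_{kj}g_j(w).$$
The $K$ atoms $\sqrt q\,(c(a_{k\cdot}),0)/\alpha$, used with the sign of $\mu$, attain $\Psi_{kI}\ge1/(2\sqrt q)$ on every task.

Suppose that $(k,I)$ is not a training task. Then the signs $(a_{kj})_{j\in I}$ are uniform and independent of $\hat D$. Lemma 6 and the bound for a maximum of subgaussian variables give
$$\mathbb E\max_{\gamma\in\mathcal C_\alpha}\Psi_{kI}(\hat D\gamma)\le\frac\alpha{\sqrt{s\delta d}}+\sqrt{\frac{2s\ln(2K')}B}\le\frac1{4\sqrt q}.$$
On training tasks $\Psi_{kI}\le1$, and by (7) they have total probability at most $1/(8\sqrt q)$. So the rule attains at most $3/(8\sqrt q)$ on average. For some $a$ its expected excess risk is at least $\delta/(16\sqrt q)\ge1/\omega$. ∎

### B.3 Upper bound

The main step is a uniform bound for completely known tasks.

**Proposition 9.** *Under the assumptions of Theorem 3,*
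$$\Delta:=\mathbb E\sup_{D\in\mathcal D_K}\Big[R(D)-\frac1T\sum_tf_{\tau_t}(D)\Big]\le CL\alpha\frac{\ln\ln d}{\sqrt{\ln d}}\sqrt{\frac KT}.$$

*Proof.* Rescale so that $L=\alpha=1$, $\|x\|=\sqrt d$ and $\mathbb E\,xx^\top=I$. Risks are now measured in units of $L\alpha/\sqrt d$. Fix the tasks and let $f(D)=(f_{\tau_t}(D))_{t\le T}$. Let $\mathcal N(r)$ be the covering number of $f(\mathcal D_K)$ in the norm $\|z\|_T=(T^{-1}\sum_tz_t^2)^{1/2}$. Covering each atom separately gives
$$\ln\mathcal N(r)\le Kd\ln(1+2/r).\tag{8}$$

We improve this at large scales. Let $(\ln d)^{-1/2}\le\epsilon\le1$, and put
$$\lambda^2=\tfrac18\ln d,\qquad\sigma=\lambda\epsilon/\sqrt d,\qquad\Gamma=\Gamma_{\lceil\epsilon^{-2}\rceil}.$$
Then $\ln(2|\Gamma|)\le C\sqrt d\ln d$. Apply Lemma 7 to each $\ell(\cdot,y)$ to obtain a $Cd^{1/8}$-Lipschitz function $\tilde\ell(\cdot,y)$. For any $d\times K$ matrix $V$ define
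$$\tilde F_t(V,\gamma)=\mathbb E_{(x,y)\sim\tau_t}\mathbb E_\zeta\,\tilde\ell\Big(\langle V\gamma,x\rangle+\lambda\epsilon\sqrt{1-\|\gamma\|^2}\,\zeta,\ y\Big),\qquad\tilde f_t(V)=\min_{\gamma\in\Gamma}\tilde F_t(V,\gamma).$$

Let $W$ be a $d\times K$ matrix of independent standard normal variables. For fixed $x$, the variable $\sigma\langle W\gamma,x\rangle$ is normal with variance $\lambda^2\epsilon^2\|\gamma\|^2$. The total noise in $\tilde F_t(D+\sigma W,\gamma)$ therefore has variance $\lambda^2\epsilon^2$, and Lemma 7 gives
$$\big|\mathbb E_W\tilde F_t(D+\sigma W,\gamma)-\mathbb E_{\tau_t}\ell(\langle D\gamma,x\rangle,y)\big|\le C\epsilon.$$
By isotropy, $W\mapsto\tilde F_t(D+\sigma W,\gamma)$ is $Cd^{1/8}\sigma$-Lipschitz in the Frobenius norm. Gaussian concentration and a union bound yield
$$\mathbb E_W\max_{\gamma\in\Gamma}\big|\tilde F_t-\mathbb E_W\tilde F_t\big|^2\le Cd^{1/4}\sigma^2\ln(2|\Gamma|)\le C\epsilon^2d^{-1/4}\ln^2d\le C\epsilon^2.$$
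By Lemma 6, restricting $\gamma$ to $\Gamma$ changes $f_{\tau_t}(D)$ by at most $\epsilon$. Hence, for an absolute constant $C_1\ge1$ and all $D\in\mathcal D_K$,
$$\mathbb E_W\|\tilde f(D+\sigma W)-f(D)\|_T^2\le C_1^2\epsilon^2.$$

Suppose that $f(D_1),\dots,f(D_M)$ are pairwise more than $4C_1\epsilon$ apart, and draw $i\in[M]$ uniformly. By Markov's inequality, the point nearest to $\tilde f(D_i+\sigma W)$ identifies $i$ with probability at least $3/4$. Comparison with the law of $\sigma W$ shows that the mutual information between $i$ and $D_i+\sigma W$ is at most $K/(2\sigma^2)$. Fano's inequality gives $\frac34\ln M\le K/(2\sigma^2)+\ln2$. Consequently
$$\ln\mathcal N(r)\le\frac{CKd}{r^2\ln d}\qquad\text{for }\ r_0:=\frac{4C_1}{\sqrt{\ln d}}\le r\le2.\tag{9}$$

The set $f(\mathcal D_K)$ has diameter at most two. Apply symmetrization and Dudley's bound, using (8) below $r_0$ and (9) above it:
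$$\Delta\le C\sqrt{\frac{Kd}T}\Big(\int_0^{r_0}\sqrt{\ln(1+2/r)}\,dr+\frac1{\sqrt{\ln d}}\int_{r_0}^2\frac{dr}r\Big)\le C\sqrt{\frac{Kd}T}\,\frac{\ln\ln d}{\sqrt{\ln d}}.$$
Restoring the units completes the proof. ∎

*Proof of Theorem 3.* Let $\hat R_D(\mathbf z)$ denote the inner minimum in (1) on a sample $\mathbf z$. For fixed $D$ we have $\mathbb E\hat R_D(\mathbf z)\le R(D)$. We use two estimates from Appendices B.1 and B.2 of MPR. With Rademacher signs $\xi_{ti}$, and after taking expectations over the data, they read
$$\mathbb E\sup_{D\in\mathcal D_K,\ \gamma_t\in\mathcal C_\alpha}\frac1{mT}\sum_{t,i}\xi_{ti}\,\ell(\langle D\gamma_t,x_{ti}\rangle,y_{ti})\le L\alpha\sqrt{\frac{2S_1(K+12)}{mT}}+L\alpha\sqrt{\frac{8S_\infty\ln(2K)}m}$$
and, for every fixed $D$,
$$R_{\mathcal E}(A_D)-\mathbb E\hat R_D(\mathbf z)\le4L\alpha\sqrt{\frac{S_\infty(2+\ln K)}m}.$$

The second estimate gives $R_{\mathcal E}(A_D)\le R(D)+C\varepsilon_{\rm MTL}$ for all $D$. The first, with symmetrization conditional on the tasks, gives
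$$\mathbb E\frac1T\sum_tf_{\tau_t}(D(\mathbf Z))\le\mathbb E\min_D\frac1T\sum_t\hat R_D(\mathbf z_t)+C\varepsilon_{\rm MTL}\le R_{\rm opt}+C\varepsilon_{\rm MTL}.$$
Therefore $\mathbb ER_{\mathcal E}(A_{D(\mathbf Z)})\le R_{\rm opt}+\Delta+C\varepsilon_{\rm MTL}$, and Proposition 9 completes the proof. ∎
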